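# Exact spectrum of the white-noise Anderson model conditioned on atypical Lyapunov exponents: from pseudogaps to a Dyson singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-dimensional Schrödinger operator with a Gaussian white-noise potential, conditioning a long sample on an atypical Lyapunov exponent creates a new, correlated random medium. We compute the spectrum of this medium in the thermodynamic limit. The exponent may be prescribed at any number $n$ of distinct real energies $E_j$, with conjugate tilts $k_j\ge -1$. Gaudin operators commuting with the tilted generator reduce its principal eigenvalue problem, which has $n$ variables, to one deformed Airy equation with $n$ accessory parameters. We prove that two explicit conditions determine these parameters uniquely, and that their sum is the joint scaled cumulant generating function. The same equation gives the density of states and the Lyapunov exponent of the conditioned medium at all energies. Near $E_j$ the density of states behaves as $|E-E_j|^{k_j}$ when $k_j>-1$. For $k_j=-1$, which corresponds to a vanishing exponent, it has a Dyson singularity whose amplitude we determine.

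## I. Introduction

The Halperin model, in which the potential is a Gaussian white noise, is the basic solvable model of Anderson localization. Its density of states and its typical Lyapunov exponent are given by Airy functions [1]. The large deviations of the finite-size Lyapunov exponent at a fixed energy are governed by the principal eigenvalue $\mu(k)$ of a tilted Fokker–Planck operator, which has been studied in detail [2–4]. Recent exact results extend the theory to several channels, again one energy at a time [5].

Monthus [6] brought to this problem the conditioned process obtained from Doob's transform [7]. It describes the Riccati variable in the rare samples that realize an atypical exponent at an energy $E_1$, and its density and current are computed in [6] as series in $k$. The Riccati trajectory determines the potential, so the conditioned process also defines a stationary random potential, which can be probed at energies other than $E_1$. *What is its spectrum?* For instance, what is the density of states of a long disordered sample that happens to be transparent at $E_1$?

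This question does not seem to have been considered. It involves several Riccati processes driven by one noise, hence a partial differential equation where the usual theory has an ordinary one. We solve it for every disorder strength and any number of conditioning energies. With one conditioning energy, the outcome is as follows.

| Prescribed exponent at $E_1$ | Tilt | Density of states at $E_1+\epsilon$ |
|---|---|---|
| larger than typical | $k>0$ | vanishes as $\lvert\epsilon\rvert^{k}$ |
| positive, smaller than typical | $-1<k<0$ | diverges as $\lvert\epsilon\rvert^{k}$ |
| zero | $k=-1$ | diverges as $1/(\lvert\epsilon\rvert\,\lvert\ln\lvert\epsilon\rvert\rvert^{3})$ |

Such singularities are known at the special energy of chiral and supersymmetric chains [8–11]. Here the operator has no such symmetry, and the singular energies can be chosen freely. The linear pseudogap at $k=1$, the tilt that appears in the counting of equilibria of a pinned elastic line [3], is in line with the heuristic arguments of [12].

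Two ingredients come from other fields. The commuting operators below belong to the Gaudin model with an irregular singularity, and their reduction to one differential equation is an instance of Sklyanin's separation of variables [13]. The form of Theorem 2 was suggested by Spohn's formula for the Toda chain, proved for continuous potentials by Guionnet and Memin [14]. There the density of states is a derivative of the equilibrium density of a high-temperature log-gas; see also [15] for the link between this gas and Halperin's formula. Our proofs use no log-gas, whose weight would not be integrable at $k=-1$.

Section II introduces the model and the conditioned medium, and Section III states the results. Section IV constructs the commuting operators. They are applied to the cumulant generating function in Section V, to the spectrum in Section VI, and to its singularities in Section VII. Section VIII concludes. The appendices contain the supporting probabilistic arguments.

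## II. Halperin model at several energies and conditioned medium

This section fixes the notation and states four preparatory lemmas, which are proved in the appendices.

### A. Finite-size Lyapunov exponent $\lambda_L$ and integrated density of states $N_L$

We consider $-\psi''+v\psi=z\psi$, where $v=\sqrt{2D}\,\eta$, $D>0$, and $\eta$ is a standard white noise. The law of $v$ is denoted by $\mathbb P$. The vector $y=(y_1,y_2)=(\psi,\psi')$ obeys the matrix Langevin dynamics
$$
y_1'=y_2,\qquad y_2'=(v-z)\,y_1 . \tag{1}
$$
Let $T_L(z)$ be the transfer matrix on $[0,L]$, and put $\lambda_L(z)=L^{-1}\ln\|T_L(z)\|$. For real $E$, let $LN_L(E)$ be the number of Dirichlet eigenvalues below $E$.

Between free leads at $E>0$, the transmission coefficient is comparable to $\|T_L(E)\|^{-2}$. A vanishing exponent thus means transparency on the exponential scale.

### B. Tilted generator for $n$ energies

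Fix distinct real energies $E_1,\dots,E_n$. Let $y^{(p)}$ solve (1) at energy $z_p=E_p$, with the same noise for all $p$. We call the index $p$ a site. Each site carries the Riccati variable $R_p=y_2^{(p)}/y_1^{(p)}$ and the vector fields
$$
X_p=y_1\partial_{y_2},\qquad Y_p=y_2\partial_{y_1},\qquad Z_p=y_1\partial_{y_1}-y_2\partial_{y_2},
$$
which act on $y^{(p)}$. They satisfy $[X_p,Y_p]=Z_p$, $[Z_p,X_p]=2X_p$ and $[Z_p,Y_p]=-2Y_p$. The generator of the joint dynamics is
$$
\mathcal L=\sum_p\,(Y_p-z_pX_p)+DX^2,\qquad X=\sum_pX_p . \tag{2}
$$

The tilt $\mathbf k=(k_1,\dots,k_n)$ is imposed by restricting $\mathcal L$ to functions that are multiplied by $|c|^{k_p}$ under $y^{(p)}\to c\,y^{(p)}$. Through their values on unit vectors, these are functions on the torus $\mathcal M=(\mathbb{RP}^1)^n$ of directions $\theta$.

We sometimes add a *probe*. This is a solution $y^{(0)}\in\mathbb C^2$ at an energy $z$ with $\operatorname{Im}z>0$, with Riccati variable $m=R_0\in\mathbb{CP}^1$ and homogeneity $|c|^{2\kappa}$ for $c\in\mathbb C^*$. It contributes two sites $0,\bar0$ to (2). They carry the holomorphic and antiholomorphic vector fields, with $z_0=z$, $z_{\bar0}=\bar z$ and $k_0=k_{\bar0}=\kappa$.

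**Lemma 1.** *For every $\mathbf k\in\mathbb R^n$, the operator $\mathcal L$ has a real, algebraically simple, dominant eigenvalue $\mu(\mathbf k)$, with a spectral gap. Its eigenfunction $l$ is smooth and positive. Its eigenmeasure $r$ has a smooth nonnegative density and full support. These objects are smooth in the energies and tilts, and analytic in the tilts.*

*With a probe and small $|\kappa|$, the eigenvalue remains simple and isolated, and $\mu$, $l$ and the density of $r$ are smooth in all variables and parameters. At $\kappa=0$, both $\mu$ and $l$ are unchanged by the probe, and $r$ is a positive measure that vanishes on $\{\operatorname{Im}m>0\}$.*

We write $r(\Phi)$ for the integral of $\Phi$ against $r$, and normalize $r(l)=1$.

### C. Conditioned medium via Doob's transform

Draw the initial directions from the probability measure $l\,r$, and reweight the noise on $[0,L]$ by the martingale $e^{-\mu L}\,l(y(L))/l(y(0))$. This defines a stationary ergodic law $\mathbb P_{\mathbf k}$. By Girsanov's theorem, under this law
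$$
v(x)=\sqrt{2D}\,\tilde\eta(x)+b(\theta(x)),\qquad b=2D\,\frac{Xl}{l}, \tag{3}
$$
where $\tilde\eta$ is a white noise and $b$ is bounded. For $n=1$ this is the conditioned process of [6].

Let $\gamma(z)$ and $N(E)$ be the almost sure limits of $\lambda_L(z)$ and $N_L(E)$ under $\mathbb P_{\mathbf k}$. They exist by the subadditive ergodic theorem.

**Lemma 2.** *The function $\mu$ is invariant under each reflection $k_j\to-2-k_j$, and its Hessian is positive definite. Its gradient maps $[-1,\infty)^n$ bijectively onto $[0,\infty)^n$. For $\mathbf k\in[-1,\infty)^n$,*
$$
\lambda_j:=\partial_{k_j}\mu=\gamma(E_j),
$$
*and $\lambda_j=0$ exactly when $k_j=-1$. For a probe, $\partial_\kappa\mu|_{\kappa=0}=2\gamma(z)$.*

For $n=1$ the reflection is the Gallavotti–Cohen symmetry of [6,16]. The next lemma shows that $\gamma$ and $N$ describe samples that are actually conditioned.

**Lemma 3.** *Let $\mathbf k\in[-1,\infty)^n$. Then*
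$$
\mu(\mathbf k)=\lim_{L\to\infty}\frac1L\ln\mathbb E\prod_j\|T_L(E_j)\|^{k_j}. \tag{4}
$$
*Let $\mathcal A_{L,\delta}$ be the event that $|\lambda_L(E_j)-\lambda_j|<\delta$ for all $j$. For every real $E\notin\{E_j\}$, every $\varepsilon>0$ and all sufficiently small $\delta>0$,*
$$
\lim_{L\to\infty}\mathbb P\Big(|N_L(E)-N(E)|+|\lambda_L(E)-\gamma(E)|>\varepsilon\ \Big|\ \mathcal A_{L,\delta}\Big)=0 .
$$

By Lemma 2, the range $k_j\ge-1$ covers every possible choice of prescribed exponents.

### D. Complex Lyapunov exponent $\Omega(z)$

For $\operatorname{Im}z>0$, let $\Omega(z)$ be the stationary mean of the probe variable $m$ under $\mathbb P_{\mathbf k}$. Without conditioning it is Halperin's function
$$
\Omega_0=-D\,\frac{f_0'}{f_0},\qquad f_0(z)\propto\operatorname{Ai}\big(e^{-i\pi/3}D^{-2/3}z\big). \tag{5}
$$

**Lemma 4.** *The function $\Omega$ is holomorphic in $z$ and continuous in $\mathbf k$, and $\operatorname{Re}\Omega=\gamma$. Moreover:*

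*(a) As $z\to E\in\mathbb R$, one has $\operatorname{Im}\Omega(z)\to-\pi N(E)$. If $E\notin\{E_j\}$, one also has $\operatorname{Re}\Omega(z)\to\gamma(E)$.*

*(b) At a conditioning energy, $\gamma(E_j)=\limsup_{z\to E_j}\gamma(z)$.*

*(c) As $t\to+\infty$, one has $\Omega(it)-\Omega_0(it)\to0$.*

## III. Deformed Airy equation and statement of the results

Throughout this section, $D>0$, the $E_j$ are distinct real numbers, and $k_j\ge-1$.

For $\mathbf a\in\mathbb R^n$, consider the equation
$$
D^2f''(z)+zf(z)=D\sum_{j=1}^n\frac{a_jf(z)+Dk_jf'(z)}{z-E_j}. \tag{6}
$$
Put $K=\sum_jk_j$. By the standard theory of irregular singular points [17], there is a unique solution on the upper half-plane with
$$
f(z)=z^{K/2-1/4}\exp\Big(\frac{2i}{3D}z^{3/2}\Big)\big(1+O(|z|^{-1/2})\big),\qquad |z|\to\infty,\quad 0\le\arg z\le\pi . \tag{7}
$$
It is analytic in the parameters, and (7) may be differentiated in $z$ and in the parameters. Every solution not proportional to $f$ is unbounded on upward vertical half-lines. The function $f$ extends analytically across the real axis away from the $E_j$.

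We define
$$
\Pi(E)=\prod_j|E-E_j|^{k_j},\qquad \Pi_j=\prod_{i\ne j}|E_j-E_i|^{k_i},
$$
and impose two conditions on $\mathbf a$:

- **(Q1)** $f$ has no zero with $\operatorname{Im}z>0$.
- **(Q2)** $D\operatorname{Im}\big(\overline{f(E)}\,f'(E)\big)=\Pi(E)$ for all real $E\notin\{E_j\}$.

By Abel's formula for the Wronskian of $f$ and $\bar f$, the ratio of the two sides of (Q2) is constant on each of the $n+1$ intervals cut out by the $E_j$. By (7), it equals one on the rightmost interval. So (Q2) consists of $n$ real equations for the $n$ unknowns $a_j$.

**Theorem 1 (joint large deviations).** *Exactly one $\mathbf a\in\mathbb R^n$ satisfies (Q1) and (Q2). It depends smoothly on the energies and tilts, and*
$$
\mu(\mathbf k)=a_1+\dots+a_n .
$$

In the next two theorems, $f$ corresponds to this $\mathbf a$. We write $\partial_\tau$ for the derivative under a common translation of all energies at fixed $\mathbf k$:
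$$
\partial_\tau F=\frac{d}{d\tau}F(z+\tau;\,E_1+\tau,\dots,E_n+\tau)\Big|_{\tau=0}.
$$
The dependence of $\mathbf a$ on the $E_j$ is included in this derivative.

**Theorem 2 (spectrum of the conditioned medium).** *For $\operatorname{Im}z>0$,*
$$
\Omega(z)=-D\,\partial_\tau\ln f(z). \tag{8}
$$
*For real $E\notin\{E_j\}$,*
$$
\gamma(E)=-D\,\partial_\tau\ln|f(E)|,\qquad N(E)=\frac D\pi\,\partial_\tau\arg f(E), \tag{9}
$$
*and the density of states $\rho=N'$ is*
$$
\rho(E)=\frac{2\gamma(E)}{\pi D}\;\frac{\prod_j|E-E_j|^{k_j}}{|f(E)|^2}. \tag{10}
$$

For $n=0$ these are Halperin's formulas. For $n=1$ the only input is $a_1=\mu(k)$.

**Theorem 3 (singularities).** *The functions $\gamma$ and $N$ are continuous at each $E_j$. For real $\epsilon\to0$, the following holds.*

*(i) If $k_j>-1$, then $f$ has a finite nonzero limit $f(E_j)$, and*
$$
\rho(E_j+\epsilon)\sim\frac{2\lambda_j\,\Pi_j}{\pi D\,|f(E_j)|^2}\;|\epsilon|^{k_j}. \tag{11}
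$$

*(ii) If $k_j=-1$, put $\mu_{jj}=\partial^2_{k_j}\mu>0$. There is a constant $\epsilon_*>0$ such that, with $\ell=\ln(\epsilon_*/|\epsilon|)$,*
$$
\begin{aligned}
N(E_j+\epsilon)-N(E_j)&=\frac{\mu_{jj}\operatorname{sgn}\epsilon}{\ell^2+\pi^2/4}+O(|\epsilon|),\\
\gamma(E_j+\epsilon)&=\frac{2\mu_{jj}\,\ell}{\ell^2+\pi^2/4}+O(|\epsilon|),\\
\rho(E_j+\epsilon)&=\frac{2\mu_{jj}\,\ell}{|\epsilon|\,(\ell^2+\pi^2/4)^2}+O(\ell^{-2}).
\end{aligned} \tag{12}
$$

The number $\mu_{jj}$ is the variance per unit length of $\ln|y^{(j)}|$ in the conditioned medium. A random hopping chain with the same variance has $\mu_{jj}/(2\ln^2|\epsilon|)$ states per unit length on each side of its critical energy, to leading order [10]. The amplitude in (12) is twice as large.

## IV. Analysis via operators commuting with the tilted generator

We first split $\mathcal L$ into operators that commute with it. Their eigenvalues will be the accessory parameters $a_j$. We then derive (6) from the eigenvalue equations.

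### A. Gaudin operators $A_p$

For distinct sites $p,q$, including the probe sites if present, define
$$
C_{pq}=X_pY_q+Y_pX_q+\tfrac12\,(Z_pZ_q-k_pk_q),
$$
$$
A_p=Y_p-z_pX_p+DX_pX+D\sum_{q\ne p}\frac{C_{pq}}{z_p-z_q}. \tag{13}
$$

**Lemma 5.** *One has $\sum_pA_p=\mathcal L$ and $[A_p,\mathcal L]=0$.*

*Proof.* The first identity follows from $C_{pq}=C_{qp}$.

For the second, the commutation relations show that $C_{pq}$ commutes with $X$ and with $\sum_iY_i$. They also give
$$
[C_{pq},X_p]=-[C_{pq},X_q]=X_pZ_q-Z_pX_q .
$$
Therefore
$$
[C_{pq},\mathcal L]=-(z_p-z_q)\,(X_pZ_q-Z_pX_q).
$$
Put $B_p=Y_p-z_pX_p+DX_pX$, so that $\mathcal L=\sum_qB_q$. For $q\ne p$,
$$
[B_p,B_q]=[Y_p,DX_qX]+[DX_pX,Y_q]=D\,(X_pZ_q-Z_pX_q).
$$
The two contributions to $[A_p,\mathcal L]$ cancel for each $q$. ∎

Since $\mu$ is simple and $l,r$ are smooth, there are numbers $a_p$ such that
$$
A_pl=a_pl,\qquad r(A_p\Phi)=a_p\,r(\Phi),\qquad \sum_pa_p=\mu . \tag{14}
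$$
The middle identity extends to distributions $\Phi$, because $r$ has a smooth density. Taking a fixed positive $\Phi$ shows that the $a_p$ are smooth in the parameters and analytic in the tilts. Without a probe they are real.

A probe with $\kappa=0$ leaves $l$ unchanged, and all its vector fields annihilate $l$. It therefore leaves $a_1,\dots,a_n$ unchanged, and $a_0=0$.

Until Section V.C, $f$ denotes the solution of (6)–(7) with the parameters $a_j$ of (14).

### B. Closed differential equation for the Fourier transform

Assume that all $k_j>-1$. Then the function
$$
\xi=\prod_{j=1}^n|y_1^{(j)}|^{k_j}
$$
is integrable on $\mathcal M$. We single out one site $p$, in either of two settings:

- $p=0$ is a probe with $\kappa=0$;
- $p\in\{1,\dots,n\}$ and there is no probe.

For $s=-it$ with $t\ge0$, put
$$
\Phi_s=\xi\,e^{sR_p},\qquad \phi(s)=r(\Phi_s).
$$
Since $\operatorname{Im}R_p\le0$ on the support of $r$, the function $\phi$ is continuous and $|\phi(s)|\le\phi(0)$. Also $\phi(0)>0$.

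**Lemma 6.** *There is a constant $c\ne0$ such that $\phi(s)=c\,f(z_p-Ds)$ for $t>0$.*

*Proof.* We first justify the use of $\Phi_s$ in (14). For the probe, the density of $r$ is smooth on the sphere and vanishes on the upper half-plane. It therefore vanishes to infinite order at $m=\infty$. All moments of $m$ exist, and integration by parts in $m$ produces no boundary term.

For a real site, we read the identities below as identities of distributions in $t>0$. Integration against a test function of $t$ replaces $e^{sR_p}$ by a Schwartz function of $R_p$, for which (14) applies.

For $j\ne p$ we have $X_j\Phi_s=0$ and $Z_j\Phi_s=k_j\Phi_s$. At the site $p$,
$$
X_p\Phi_s=s\Phi_s,\qquad Y_p\Phi_s=(k_pR_p-sR_p^2)\Phi_s,\qquad Z_p\Phi_s=(k_p-2sR_p)\Phi_s .
$$
All operators of the site $\bar0$ annihilate $\Phi_s$. It follows that
$$
C_{ij}\Phi_s=0\quad(i,j\ne p),\qquad C_{pj}\Phi_s=s\,(Y_j-k_jR_p)\Phi_s .
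$$

Set $u=z_p-Ds$ and $\chi_j=r\big((Y_j-k_jR_p)\Phi_s\big)$, and let a dot denote $d/ds$. Equation (14) for $A_j$, $j\neq p$, and for $A_p$ gives
$$
a_j\phi=k_j\dot\phi+\frac{E_j-u}{E_j-z_p}\,\chi_j,
$$
$$
a_p\phi=k_p\dot\phi-s\ddot\phi-su\,\phi+Ds\sum_{j\ne p}\frac{\chi_j}{z_p-E_j}.
$$
The first relation eliminates $\chi_j$ from the second. Dividing by $s=(z_p-u)/D$, and using $a_0=k_0=0$ when $p=0$, we obtain
$$
\ddot\phi+u\,\phi=D\sum_{j=1}^n\frac{a_j\phi-k_j\dot\phi}{u-E_j}.
$$
Since $d/ds=-D\,d/du$, this is (6) on the half-line $u=z_p+iDt$. Its distributional solutions there are classical. As $\phi$ is bounded and not identically zero, it is a nonzero multiple of $f$. ∎

Taking $p=0$ and letting $s\to0$ gives, for every $z$ with $\operatorname{Im}z>0$,
$$
f(z)\ne0,\qquad \frac{r(m\,\xi)}{r(\xi)}=-D\,\frac{f'(z)}{f(z)}. \tag{15}
$$

## V. Joint scaled cumulant generating function $\mu(\mathbf k)$

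This section proves Theorem 1. In view of (14), we must show that the eigenvalues $a_j$ satisfy (Q1) and (Q2), and that no other real parameters do.

### A. Local solutions near a conditioning energy

Fix $j$, and put $\epsilon=z-E_j$ and $\alpha=k_j+1$. For any real $\mathbf a$, the point $E_j$ is a regular singular point of (6) with exponents $0$ and $\alpha$. One solution is $(-i\epsilon)^\alpha F_1(\epsilon)$, where $F_1=1+O(\epsilon)$ is a real power series and the principal branch is used.

If $0<\alpha<1$, a second solution is a real power series $F_0=1+O(\epsilon)$. A solution with nonzero limit $P$ at $E_j$ then has the form
$$
f=P\,\big[F_0-B\,(-i\epsilon)^\alpha F_1\big]. \tag{16}
$$
For real $\epsilon\to0^\pm$ this gives
$$
|\epsilon|^{-k_j}\operatorname{Im}(\bar ff')\longrightarrow\alpha|P|^2\Big[\operatorname{Re}B\,\sin\frac{\pi\alpha}2\mp\operatorname{Im}B\,\cos\frac{\pi\alpha}2\Big]. \tag{17}
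$$
The two limits agree exactly when $B$ is real.

Now let $\alpha\ge0$ be arbitrary, and suppose that $f$ satisfies (Q2). It cannot be a multiple of $(-i\epsilon)^\alpha F_1$, since $\operatorname{Im}(\bar ff')$ would then vanish. The Frobenius expansions therefore give
$$
\begin{aligned}
\alpha>0:&\quad f\to f(E_j)\ne0, &&\epsilon f'\to0,\\
\alpha=0:&\quad f=Q\,\big[\ln(-i\epsilon)+C\big]\,(1+O(\epsilon)), &&\epsilon f'\to Q\ne0 .
\end{aligned} \tag{18}
$$

### B. The Gaudin eigenvalues satisfy both conditions

Condition (Q1) follows from (15) when all $k_j>-1$. It extends to $k_j\ge-1$ by Hurwitz's theorem.

For (Q2), first take $\mathbf k\in(-1,0)^n$ and apply Lemma 6 to a real site $p=j$. Integrating out the other sites gives
$$
\phi(-it)=\int_{\mathbb R} e^{-itR}\,w(R)\,dR,\qquad w(R)=(1+R^2)^{-1-k_j/2}\,\tilde w(R),
$$
where $\tilde w$ is real and smooth on the circle $\mathbb{RP}^1$. Consequently
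$$
w(R)=c_1|R|^{-1-\alpha}+O(|R|^{-2-\alpha}),
$$
with the same real constant $c_1$ at $+\infty$ and at $-\infty$.

The difference $w-c_1|R|^{-1-\alpha}$ has a finite first absolute moment. The integral $\int(e^{-itR}-1)|R|^{-1-\alpha}dR$ is a real multiple of $t^\alpha$. Hence
$$
\phi(-it)=\phi(0)-c_2t^\alpha+O(t),\qquad c_2\in\mathbb R .
$$
On this half-line $-i\epsilon=Dt$. Comparison with (16) shows that $B$ is real.

By (17), the ratio of the two sides of (Q2) takes the same value on both sides of each $E_j$. It therefore equals one on every interval. At a fixed real $E\notin\{E_j\}$, this ratio is a real analytic function of $\mathbf k\in\mathbb R^n$. So it equals one for all $\mathbf k$.

### C. Uniqueness

Suppose that $\mathbf a$ and $\tilde{\mathbf a}$ both satisfy (Q1) and (Q2), with solutions $f$ and $\tilde f$. The function
$$
U=\ln|f/\tilde f|
$$
is harmonic in the upper half-plane. It is smooth up to the real axis away from the $E_j$, because (Q2) excludes real zeros there.

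Write $z=E+it$. On the real axis, the Cauchy–Riemann equations and (Q2) give
$$
\partial_tU=\frac{\Pi(E)}{D}\left(\frac1{|\tilde f|^2}-\frac1{|f|^2}\right),\qquad\text{hence}\qquad U\,\partial_tU\ge0 .
$$

Apply Green's identity on a large half-disc from which small half-discs around the $E_j$ have been removed:
$$
\iint|\nabla U|^2=-\int_{\text{real part}}U\,\partial_tU\,dE+\int_{\text{arcs}}U\,\partial_nU .
$$
On the large arc, (7) gives $U=O(|z|^{-1/2})$ and $\nabla U=O(|z|^{-3/2})$. On the small arcs, (18) shows that $U$ is bounded and $|\epsilon|\,|\nabla U|\to0$. All arc terms therefore tend to zero, and $\nabla U=0$.

Thus $f/\tilde f$ is constant, and it equals one by (7). Subtracting the two versions of (6) gives $\mathbf a=\tilde{\mathbf a}$. This proves Theorem 1. ∎

For $n=1$, equation (6) and the matching condition are the Fourier form of the known spectral problem for $\mu(k)$ [4]. The argument above shows that (Q1) selects the principal eigenvalue among the real solutions of (Q2).

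## VI. Density of states and Lyapunov exponent of the conditioned medium

Equation (15) gives the mean of $m$ with the boundary weight $\xi$. The bulk quantity $\Omega=r(m\,l)$ involves the unknown eigenfunction $l$ instead. We connect the two by giving the probe a small tilt, and then work out an example.

### A. Proof of Theorem 2

Assume first that all $k_j>-1$, and add a probe with small $\kappa$. Let $\partial_z$ be the Wirtinger derivative. The denominators in (13) are invariant under a common real translation of the energies, so
$$
\partial_z\mathcal L=-X_0=\partial_\tau A_0 .
$$
Both $l$ and $r$ are eigenvectors of $\mathcal L$ and of $A_0$, and $r(l)=1$. Differentiating $\mu=r(\mathcal Ll)$ and $a_0=r(A_0l)$ therefore gives
$$
\partial_z\mu=-r(X_0l)=\partial_\tau a_0 . \tag{19}
$$

To compute $a_0$, apply (14) to $\xi_\kappa=\xi\,|y_1^{(0)}|^{2\kappa}$. At every site, $X_p\xi_\kappa=0$ and $Z_p\xi_\kappa=k_p\xi_\kappa$. Hence
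$$
A_0\xi_\kappa=Y_0\xi_\kappa=\kappa\,m\,\xi_\kappa .
$$
This holds in the sense of distributions for $\kappa>-1/2$, since $|y_1|^{2\kappa-1}$ is then locally integrable on $\mathbb C$. So $a_0=\kappa\,r(m\xi_\kappa)/r(\xi_\kappa)$, and (15) yields
$$
\partial_\kappa a_0\big|_{\kappa=0}=-D\,\partial_z\ln f(z).
$$

By Lemmas 2 and 4, $\partial_\kappa\mu|_{\kappa=0}=2\operatorname{Re}\Omega(z)$, whose Wirtinger derivative is $\Omega'(z)$. Differentiating (19) at $\kappa=0$ thus gives
$$
\partial_z\big(\Omega+D\,\partial_\tau\ln f\big)=0 .
$$
Along $z=it$ with $t\to\infty$, equation (7) gives $-D\,\partial_\tau\ln f=-i\sqrt z+o(1)$. By (5) and Lemma 4(c), $\Omega$ has the same behaviour. The integration constant is zero, which proves (8). Both sides of (8) are continuous in $\mathbf k$, so it also holds when some $k_j=-1$.

By (Q2), $f$ has no real zero outside $\{E_j\}$. Lemma 4(a) then turns (8) into (9). Finally, (Q2) says that $D\,\partial_E\arg f=\Pi/|f|^2$, and $\partial_\tau\Pi=0$. Therefore
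$$
\rho=\frac1\pi\,\partial_\tau\frac{\Pi}{|f|^2}=-\frac{2\Pi}{\pi|f|^2}\,\partial_\tau\ln|f|=\frac{2\gamma\,\Pi}{\pi D|f|^2}.
$$
This proves Theorem 2. ∎

### B. Explicit solution for one energy and $k=2$

On quadratic forms the generator acts by
$$
\mathcal Ly_1^2=2y_1y_2,\qquad \mathcal L(y_1y_2)=y_2^2-E_1y_1^2,\qquad \mathcal Ly_2^2=2Dy_1^2-2E_1y_1y_2 .
$$
This gives the known result [2,3] that $\mu=\mu(2)$ is the positive root of
$$
\mu^3+4E_1\mu-4D=0 .
$$
Using this equation and $D^2f_0''=-zf_0$, one checks by substitution that
$$
f=\Big(z-E_1-\frac{\mu^2}{2}\Big)f_0+D\mu f_0'
$$
solves (6). It satisfies (7) when $f_0$ is normalized by (7) with $K=0$.

Since $D\Omega_0'=z+\Omega_0^2$, formula (8) becomes
$$
\Omega(z)=\Omega_0(z)+\frac{\mu\,\big(z+\Omega_0(z)^2\big)+D\,(\partial_{E_1}\mu)\,\big(\mu+\Omega_0(z)\big)}{z-E_1-\mu^2/2-\mu\,\Omega_0(z)},\qquad \partial_{E_1}\mu=-\frac{4\mu}{3\mu^2+4E_1}.
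$$
The whole spectrum of this correlated medium is thus given by Airy functions. At $z=E_1$, the real part is $\mu'(2)$. The imaginary part divided by $\pi$ is $-N(E_1)$, the conditioned Riccati current that is expanded in powers of $k$ in [6].

## VII. Singularities at the conditioning energies

This section proves Theorem 3, with the notation of Section V.A. The derivative $\partial_\tau$ acts at fixed $\epsilon$ and $\alpha$. The Frobenius solutions and the connection coefficients are smooth in $\tau$, so the local expansions may be differentiated term by term.

### A. Power law for $k_j>-1$

By (8) and (18), $\Omega(z)$ converges to $-D\,\partial_\tau\ln f(E_j)$ as $z\to E_j$ in the closed upper half-plane. Lemma 4(a,b) and the symmetry $\gamma(\bar z)=\gamma(z)$ show that $N$ and $\gamma$ are continuous at $E_j$. With Lemma 2,
$$
-D\,\partial_\tau\ln|f(E_j)|=\gamma(E_j)=\lambda_j>0 . \tag{20}
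$$
Inserting this limit into (10) gives (11).

### B. Dyson singularity for $k_j=-1$

For real $\epsilon$ we have $\ln(-i\epsilon)=\ln|\epsilon|-\frac{i\pi}2\operatorname{sgn}\epsilon$. The logarithmic expansion (18) then gives
$$
|\epsilon|\operatorname{Im}(\bar ff')\longrightarrow|Q|^2\Big(\frac\pi2\mp\operatorname{Im}C\Big),\qquad\epsilon\to0^\pm .
$$
Condition (Q2) forces
$$
C\in\mathbb R,\qquad |Q|^2=\frac{2\Pi_j}{\pi D}. \tag{21}
$$
In particular $\partial_\tau|Q|=0$, and (8) becomes
$$
\Omega(E_j+\epsilon)=-iD\,\partial_\tau\arg Q-\frac{D\,\partial_\tau C}{\ln(-i\epsilon)+C}+O(\epsilon). \tag{22}
$$
By Lemma 4(a), the first term equals $-i\pi N(E_j)$. It remains to identify $\partial_\tau C$.

### C. Amplitude of the Dyson singularity

Let $\alpha=k_j+1$ be small and positive, with the other tilts fixed. The series $F_0$ and $F_1$ are analytic in the parameters of (6) for $|\alpha|<1$, and they coincide at $\alpha=0$. Hence
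$$
F_0\qquad\text{and}\qquad\frac{(-i\epsilon)^\alpha F_1-F_0}{\alpha}
$$
form a basis of solutions that is smooth up to $\alpha=0$. We may therefore write
$$
f=Q\left[C\,F_0+\frac{(-i\epsilon)^\alpha F_1-F_0}{\alpha}\right],
$$
where $Q$ and $C$ are smooth in $(\alpha,\tau)$ and reduce at $\alpha=0$ to the constants of (18).

In the form (16), this reads $B=1/(1-\alpha C)$. By (17) and (Q2), $C$ is real and
$$
|f(E_j)|^2=\frac{\Pi_j\,(1-\alpha C)}{D\,\alpha\,\sin(\pi\alpha/2)} .
$$
Only $C$ depends on $\tau$ in this expression, so (20) gives
$$
\partial_{k_j}\mu=\frac{D\,\alpha\,\partial_\tau C}{2\,(1-\alpha C)} .
$$
Dividing by $\alpha$ and letting $\alpha\to0$, we obtain
$$
D\,\partial_\tau C=2\mu_{jj}\qquad\text{at }k_j=-1 .
$$

With $\epsilon_*=e^{-C}$, the real and imaginary parts of (22) are the first two lines of (12). Since $\gamma(E_j)=0$ by Lemma 2, they also show continuity at $E_j$. By (18) and (21), formula (10) reduces to
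$$
\rho(E_j+\epsilon)=\frac{\gamma(E_j+\epsilon)}{|\epsilon|\,(\ell^2+\pi^2/4)}\,\big(1+O(\epsilon)\big),
$$
which gives the third line. This proves Theorem 3. ∎

## VIII. Conclusion

In the Halperin model, one second-order equation governs both the joint large deviations of the Lyapunov exponents at finitely many energies and the spectrum of the samples that realize them. Each tilt $k_j>-1$ is the exponent of the density of states at $E_j$. The fixed point $k_j=-1$ of the Gallavotti–Cohen symmetry is a Dyson critical point.

These results concern white noise, with the thermodynamic limit taken first. We have not proved universality for other potentials.

We end with one formal observation, also not proved here. For $n=1$ and $E_1\gg D^{2/3}$, equation (6) reduces near $E_1$ to Bessel's equation of order $(k+1)/2$. This suggests that at weak disorder the conditioned scalar model has locally the density of states of the random-mass Dirac model [9], whose square is the supersymmetric model treated separately in [6].

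## Appendix A: Principal eigenvalue of the tilted generator

We prove Lemma 1, following the method used for a single linear system in [18].

**Smoothness.** Put $V=\sum_p(Y_p-z_pX_p)$. Then
$$
[X,V]=\sum_pZ_p,\qquad [[Z_p,V],V]=-4z_pZ_p .
$$
Iterated brackets thus produce $\sum_pz_p^dZ_p$ for every integer $d\ge0$. The $z_p$ are distinct, so the complex span of these fields contains each $Z_p$. Bracketing $Z_p$ with $X$ and with $V$ gives $X_p$ and $Y_p$.

The parabolic Hörmander condition therefore holds, with or without a probe. By Hörmander's theorem and its version with parameters [19], $\mathcal L$ is hypoelliptic, and for $x>0$ the operator $e^{x\mathcal L}$ has a kernel that is jointly smooth in its arguments and in the parameters. In particular it is compact on continuous functions. By the Feynman–Kac formula it is positive and entire in the tilts, and its growth rate is finite.

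**Irreducibility on $\mathcal M$.** A constant potential $v=c<\min_jE_j$ generates a periodic flow on each factor of $\mathcal M$. Its backward flow is therefore a limit of forward flows. By Chow's theorem and the bracket condition, piecewise constant potentials of this kind steer any point arbitrarily close to any other. The Stroock–Varadhan support theorem then shows that the semigroup is irreducible.

We use the following form of the Perron–Frobenius theorem [20]. For a positive, compact, strongly continuous semigroup on the continuous functions of a compact space, a finite growth rate is an eigenvalue of the generator, and it is dominant with a gap. If the semigroup is irreducible, this eigenvalue is algebraically simple, its eigenfunction is strictly positive, and its eigenmeasure has full support. Smoothness of the kernel and perturbation theory for a simple eigenvalue give the remaining assertions without a probe.

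**The probe.** At $\kappa=0$, conjugation by $l$ turns $e^{x(\mathcal L-\mu)}$ into the Markov semigroup of $(\theta,m)$, which is compact and strong Feller.

Fix $\theta_*\in\mathcal M$ and $c<\min_jE_j$. From any starting point, first steer $\theta$ close to $\theta_*$. Then apply $v=c$ for a long time chosen so that $\theta$ almost returns. Meanwhile $m$ converges to $-i\sqrt{z-c}$, unless it sits at the repelling fixed point, which a short application of another constant avoids.

The point $(\theta_*,-i\sqrt{z-c})$ thus belongs to the support of every stationary law. Distinct ergodic laws of a strong Feller process have disjoint supports, so the stationary law is unique. A Markov semigroup has no Jordan block at its top eigenvalue. Hence this eigenvalue is simple and isolated, and it persists for small $\kappa$.

Finally, (1) gives
$$
\frac{d}{dx}\operatorname{Im}(\bar y_1y_2)=-\operatorname{Im}z\;|y_1|^2. \tag{23}
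$$
The compact set $\mathcal S=\mathcal M\times(\{\operatorname{Im}m\le0\}\cup\{\infty\})$ is therefore invariant, and it carries the unique stationary law. ∎

## Appendix B: Convexity and equivalence with actual conditioning

**Proof of Lemma 2.** The generator under $\mathbb P_{\mathbf k}$ is $\tilde{\mathcal L}=\mathcal L+bX$. The function $h=\ln l$ satisfies $\mathcal Lh+D(Xh)^2=\mu$. Let primes denote derivatives with respect to $\mathbf k$ in a direction $\mathbf t\ne0$. Then
$$
\tilde{\mathcal L}h'=\mu',\qquad \tilde{\mathcal L}h''+2D\,(Xh')^2=\mu'' . \tag{24}
$$
Here $h'-\sum_jt_j\ln|y^{(j)}|$ and $h''$ are smooth functions on $\mathcal M$.

By the first identity and Itô's formula, $|y^{(j)}|$ grows almost surely at the rate $\partial_{k_j}\mu$. The same argument shows that a probe grows at the rate $\frac12\partial_\kappa\mu|_{\kappa=0}$ from every initial vector. That rate is therefore $\gamma(z)$.

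Averaging the second identity gives $\mu''=2D\,\mathbb E_{\mathbf k}(Xh')^2$. If this vanished, we would have $Xh'=0$ everywhere, and $Vh'$ would be constant. All the brackets of Appendix A would then annihilate $h'$, so $h'$ would be constant. This contradicts its logarithmic growth. The Hessian is therefore positive definite.

For $g\in SL(2,\mathbb R)$, let $\varphi_k(g)$ be the uniform average of $|gy|^k$ over unit vectors $y$. Classically, $\varphi_k=\varphi_{-2-k}$. Since $l$ is bounded above and below on unit vectors, $\mathbb E\prod_j\varphi_{k_j}(T_L(E_j))$ is comparable to $e^{\mu L}$. This proves the reflection symmetries.

By symmetry and strict convexity, $\partial_{k_j}\mu$ has the sign of $k_j+1$. By Oseledets' theorem, every nonzero solution at $E_j$ grows at the rate $\pm\gamma(E_j)$. Hence $\gamma(E_j)=\partial_{k_j}\mu$ when $k_j\ge-1$.

Shifting the potential by a constant $c$ costs a relative entropy $c^2/4D$ per unit length. Jensen's inequality gives
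$$
\mu(\mathbf k)\ge\sum_jk_j\operatorname{Re}\Omega_0(E_j-c)-\frac{c^2}{4D}.
$$
As $c\to\infty$, each $\operatorname{Re}\Omega_0(E_j-c)$ tends to infinity. With the symmetries, this shows that $\mu$ grows superlinearly. Its gradient is thus a bijection of $\mathbb R^n$, and the sign rule identifies the image of $[-1,\infty)^n$. ∎

**Proof of Lemma 3.** On potentials restricted to $[0,L]$, the density of $\mathbb P_{\mathbf k}$ with respect to $\mathbb P$ is
$$
\Delta_L=e^{-\mu L}\int l\big(T_L(E_1)y^{(1)},\dots,T_L(E_n)y^{(n)}\big)\,dr ,
$$
where the integral runs over unit initial vectors. We claim that, with positive constants $c,c'$,
$$
c\prod_j\|T_L(E_j)\|^{k_j}\le e^{\mu L}\Delta_L\le c'\prod_j\|T_L(E_j)\|^{k_j}\big(1+\ln\|T_L(E_j)\|\big). \tag{25}
$$
The upper bound holds because $r$ has a bounded density and $\varphi_k(g)\le \mathrm{const}\,\|g\|^k(1+\ln\|g\|)$ for $k\ge-1$. For the lower bound, the bounded density also implies that, on at least half of the mass of $r$, every $|T_L(E_j)y^{(j)}|$ exceeds a fixed fraction of $\|T_L(E_j)\|$.

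Lemma 2 gives $\mathbb P_{\mathbf k}(\mathcal A_{L,\delta})\to1$. Integrating the left inequality of (25) over all potentials, and the right one over $\mathcal A_{L,\delta}$, proves (4). For any event $\mathcal B$ depending on the potential in $[0,L]$, (25) also gives
$$
\mathbb P(\mathcal B\mid\mathcal A_{L,\delta})\le \exp\Big(2\delta L\sum_j|k_j|+O(\ln L)\Big)\,\mathbb P_{\mathbf k}(\mathcal B). \tag{26}
$$

Now add $E$ as a real site with tilt zero. The log-modulus and the winding angle of the new solution are additive functionals of a diffusion on $(\mathbb{RP}^1)^{n+1}$, with smooth coefficients. By Lemma 1 and hypoellipticity, their Poisson equations have smooth solutions. From any starting point, each functional is therefore a fixed multiple of $L$, plus a bounded term, plus a martingale with quadratic variation $O(L)$.

Apply this to two basis vectors, and use Sturm's oscillation theorem. Deviations of size $\varepsilon$ of $\lambda_L(E)$ or $N_L(E)$ then have $\mathbb P_{\mathbf k}$-probability $O(e^{-c_\varepsilon L})$, with $c_\varepsilon>0$. For small $\delta$, inequality (26) concludes the proof. ∎

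## Appendix C: Properties of the complex Lyapunov exponent

We prove Lemma 4 by adapting standard arguments [21] to the potential (3).

**Analyticity.** For $\operatorname{Im}z\ge0$, the set $\mathcal S$ is invariant by (23). On it, $|y|\le|y_2-iy_1|\le\sqrt2\,|y|$. The process $\ln(y_2-iy_1)$ has a bounded noise coefficient and the Itô drift
$$
g_z(\theta,m)=\frac{b(\theta)-z-im}{m-i}-\frac{D}{(m-i)^2},
$$
which is continuous on $\mathcal S$.

For $\operatorname{Im}z>0$, let $\pi_z$ be the stationary law of $(\theta,m)$. We have $y_2-iy_1=y_1(m-i)$ and $(\ln y_1)'=m$. So the mean growth rate $\pi_z(g_z)$ of $\ln(y_2-iy_1)$ equals $\Omega(z)$, and its real part is $\gamma(z)$.

Thus $\Omega$ is the limit of the locally bounded holomorphic functions $L^{-1}\mathbb E_{\mathbf k}\ln(y_2-iy_1)(L)$, with $y(0)=(0,1)$. It is therefore holomorphic. Continuity in $\mathbf k$ follows from Lemma 1.

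**Part (a).** As $z\to E$, every limit point $\pi$ of $\pi_z$ is stationary for the dynamics at energy $E$, and $\Omega(z)\to\pi(g_E)$ along the corresponding subsequence.

The ratio $(y_2-iy_1)(L)/(y_2-iy_1)(0)$ is a Möbius function of $m(0)$ with no zero or pole in the closed lower half-plane. Its argument therefore varies by less than $\pi$ with $m(0)$. Comparison with the Dirichlet solution gives $\operatorname{Im}\pi(g_E)=-\pi N(E)$.

If $E\notin\{E_j\}$, Appendix B shows that every real initial vector grows at the rate $\gamma(E)$. The same then holds for complex initial vectors, so $\operatorname{Re}\pi(g_E)=\gamma(E)$.

**Part (b).** The function $\gamma$ is the decreasing limit, as $d\to\infty$, of the continuous subharmonic functions $\mathbb E_{\mathbf k}\lambda_{2^d}(z)$. It is therefore subharmonic on $\mathbb C$, which implies (b).

**Part (c).** Let $\psi$ and $\psi_0$ solve the Schrödinger equation with the potentials $v$ and $v-b$, both with initial data $(1,-i)$. Their Wronskian has derivative $b\,\psi\psi_0$. Let $m$ and $m_0$ be their Riccati variables at $L$. By (23),
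$$
\operatorname{Im}z\int_0^L|\psi|^2\,dx\le|\psi(L)|^2\,|\operatorname{Im}m|,
$$
and likewise for $\psi_0$. The Cauchy–Schwarz inequality then gives
$$
|m-m_0|\le\frac{\|b\|_\infty}{\operatorname{Im}z}\,\sqrt{|\operatorname{Im}m|\,|\operatorname{Im}m_0|}.
$$
A subsequential limit in law as $L\to\infty$ couples the two stationary laws and preserves this inequality. Taking expectations,
$$
|\Omega-\Omega_0|\le\frac{\|b\|_\infty}{\operatorname{Im}z}\,\sqrt{|\Omega|\,|\Omega_0|}.
$$
Since $|\Omega_0(it)|\sim\sqrt t$, we obtain $\Omega(it)-\Omega_0(it)=O(t^{-1/2})$. ∎
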